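\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=28mm]{geometry}

\newcommand{\g}[1]{\boldsymbol{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\im}{\mathrm{i}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\title{\bf Sparse phase retrieval via group-sparse optimization:\\ short proofs and a corrected recovery condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This note revisits the coherence guarantees of Lauer and Ohlsson for recovering an $s$-sparse vector of dimension $n$ from quadratic measurements by block $\ell_1$-minimization. Their exact recovery theorem is false as stated, in both the real and the complex case: two inequivalent signals can satisfy its hypothesis and have the same measurements. A short argument shows that it becomes true, with unchanged constants, when $s$ is replaced by $s^{3/2}$. The corrected condition is optimal up to an absolute factor. Their stability theorem is true, and is proved here at full strength in a few lines, with a bound on the squared error that is smaller by a factor $n$.
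\end{abstract}

\section{Introduction}

Sparse phase retrieval asks for a vector $\g x_0$ of $\R^n$ or $\C^n$ with a small number $s$ of nonzero entries, given the values $y_i=|\g q_i^H\g x_0|^2$, $i=1,\dots,N$. Lauer and Ohlsson \cite{LO14} treat the products $x_j\overline{x_k}$ as independent unknowns and minimize a sum of $n$ Euclidean norms, one for each variable $x_j$, under the resulting linear constraints. Let $\mu$ be the mutual coherence of these constraints, and put $c=1$ for real signals and $c=2$ for complex ones. The main result of \cite{LO14}, given in three variants as Theorems 2, 4 and 7, asserts exact recovery whenever
\begin{equation}\label{eq:original}
	s<\frac{1}{2\sqrt{cn}}\sqrt{1+\frac{1}{\mu^2}} .
\end{equation}
A second result, Theorems 5 and 6 of \cite{LO14}, bounds the error caused by noise under a stronger hypothesis.

\paragraph{Related work.}
For $\ell_1$-minimization, exact recovery under a coherence condition goes back to \cite{DH01,DE03,GN03}, and stability to \cite{DET06}. The proofs below use the two elementary Gram matrix estimates of these works, which appear in \eqref{eq:entry} and \eqref{eq:gram}. The classical threshold is known to be tight because of dictionaries containing a regular simplex, see \cite{CWX10}. Disjoint groups are treated in \cite{EKB10}, and a coherence condition for semidefinite relaxations of quadratic equations is given in \cite{QBP}.

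The closest works are \cite{LO14} and its predecessor \cite{LO13} on polynomial systems; statement numbers refer to their arXiv versions. We know of no other proof of the results of \cite{LO14}, and of no earlier correction. The first counterexample below combines the simplex dictionary with the sign ambiguity behind the complement property of \cite{BCE06}, whose sparse version is studied in \cite{OE13}.

\paragraph{Contribution.}
The aim of this note is to simplify the proofs of \cite{LO14}. For exact recovery, no proof of the original statement can be given, because condition \eqref{eq:original} is not sufficient (Theorem~\ref{thm:false}). We prove a corrected statement instead (Theorem~\ref{thm:recovery}). It yields \eqref{eq:original} with $s^{3/2}$ in place of $s$, and \eqref{eq:original} itself when $cs<16$ and $n$ is large. Its dependence on $s$ and $n$ cannot be improved (Theorem~\ref{thm:tight}). One argument covers all three variants, with or without noise.

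For stability, we prove the full original statement (Theorem~\ref{thm:stability}). The simplification comes from noticing that, for a nonzero signal, the hypothesis makes the whole Gram matrix diagonally dominant. The group structure then plays no role, and the cone inequality and the auxiliary optimization of the original proof can be dropped. No result of \cite{LO14,LO13} is used.

\paragraph{Paper organization.}
Section~\ref{sec:relax} writes the real and complex programs in a common form. Exact recovery is the subject of Sect.~\ref{sec:exact}, and stability that of Sect.~\ref{sec:noise}, which can be read directly after Sect.~\ref{sec:relax}. The appendices are needed only for the counterexamples.

\paragraph{Notations.}
Vectors and matrices are in bold, $\g A_l$ is the $l$th column of $\g A$, and $\g v_G$ is the restriction of $\g v$ to a set $G$ of coordinates. We write $\g e_j$ for the standard basis vectors, $\g 1$ and $\g J$ for all-ones vectors and matrices, and $\|\g x\|_0$ for the number of nonzero entries of $\g x$. Throughout, $n\geq2$, $M=n(n+1)/2$, and $1/\mu=\infty$ if $\mu=0$.

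\section{The convex relaxation}
\label{sec:relax}

\subsection{The real and complex cases}

With $v_{jk}=x_j\overline{x_k}$ for $j\leq k$, expanding the square gives
\begin{equation}\label{eq:lift}
	|\g q^H\g x|^2=\sum_{j}|q_j|^2v_{jj}+\sum_{j<k}\Big(2\Re(\overline{q_j}q_k)\,\Re(v_{jk})-2\Im(\overline{q_j}q_k)\,\Im(v_{jk})\Big).
\end{equation}
In the {\em real case} ($c=1$), the signal is real and the $\g q_i$ are real or complex. The unknowns are the $d=M$ real numbers $v_{jk}$. In the {\em complex case} ($c=2$), they are the $d=n^2$ real numbers $v_{jj}$, $\Re(v_{jk})$ and $\Im(v_{jk})$, $j<k$. In both cases, they form a vector $\nu(\g x)\in\R^d$, which determines $\g x\g x^H$ and hence $\g x$ up to a global sign or phase. By \eqref{eq:lift}, the measurements of $\g x$ are $\g A\nu(\g x)$ for a matrix $\g A\in\R^{N\times d}$.

\begin{definition}
The mutual coherence of a real matrix $\g A$ without zero columns is $\mu(\g A)=\max_{l\neq l'}|\g B_l^T\g B_{l'}|$, where $\g B=\g A\g W^{-1}$ and $\g W=\mathrm{diag}(\|\g A_l\|_2)$.
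\end{definition}

We write $\mu=\mu(\g A)$ and assume, as is implicit in \cite{LO14}, that it is defined.\footnote{The matrix $\tilde{\g A}$ used in \cite{LO14} for the complex case has $n$ more columns, for the numbers $\Im(v_{jj})$. These columns always vanish and the corresponding variables are constrained to be zero. They must be discarded for $\mu(\tilde{\g A})$ to make sense, which leaves our $\g A$.}

\subsection{Common formulation}

Each coordinate of $\R^d$ carries a pair of indexes $j\leq k$, and at most $c$ coordinates carry the same pair. Let the group $G_j$ consist of the coordinates whose pair contains $j$. Programs (6), (13), (17), (21) and (31) of \cite{LO14} are all instances of
\begin{align}\label{eq:P}
	\min_{\g v\in\R^d}\ & f(\g v)=\sum_{j=1}^n\|(\g W\g v)_{G_j}\|_2\\
	\mbox{s.t.}\ & \|\g y-\g A\g v\|_2\leq\varepsilon,\qquad v_{jj}\geq0,\ j=1,\dots,n,\nonumber
\end{align}
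with $\varepsilon=0$ in the noiseless case. Since $f$ is a norm, a solution exists as soon as the program is feasible.

Suppose that $\g v_0=\nu(\g x_0)$ satisfies $\|\g y-\g A\g v_0\|_2\leq\varepsilon$. Then $\g v_0$ is feasible, so every solution $\hat{\g v}$ and its weighted error $\g h=\g W(\hat{\g v}-\g v_0)$ satisfy
\begin{equation}\label{eq:basic}
	f(\hat{\g v})\leq f(\g v_0),\qquad \|\g B\g h\|_2\leq2\varepsilon .
\end{equation}

\section{Exact recovery}
\label{sec:exact}

\subsection{A counterexample}

Theorems 2, 4 and 7 of \cite{LO14} claim that, under \eqref{eq:original} with $s=\|\g x_0\|_0$, the noiseless program has $\nu(\g x_0)$ as its only solution. Their proofs rest on Lemma~2 of \cite{LO13}, according to which $\g B\g h=\g 0$ implies $h_l^2\leq\frac{\mu^2}{1+\mu^2}\|\g h\|_2^2$. The proof of that lemma bounds the square of a sum by the sum of the squares, and the lemma is false. For three unit vectors of the plane at mutual angles of $120^\circ$ and $\g h=\g 1$, it reads $1\leq3/5$. The next result shows that the theorems fail too.

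\begin{theorem}\label{thm:false}
Let $2\leq p\leq n/2$. In both the real and the complex case, there are $N=d-1$ measurement vectors, real in the real case, such that $\mu$ is arbitrarily close to $1/(p^2-1)$ and the two $2p$-sparse signals
$$
	\g x_\pm=(\g e_1+\dots+\g e_p)\pm(\g e_{p+1}+\dots+\g e_{2p})
$$
have the same measurements. If $p\geq4\sqrt{cn}+1$, the vectors can be chosen so that both signals satisfy \eqref{eq:original}.
\end{theorem}
\begin{proof}
Take an orthonormal basis $\g\alpha_1,\dots,\g\alpha_p$ of $\R^p$ with $\g\alpha_1=\g 1/\sqrt p$, and start from the $p^2-1$ measurement vectors
$$
	(\g\alpha_a,\g\alpha_b,\g 0)\in\R^n,\qquad (a,b)\neq(1,1).
$$
Let $E$ be the set of coordinates $\Re(v_{jk})$ with $j\leq p<k\leq2p$. By \eqref{eq:lift}, their coefficients form a matrix $\g C$ with rows $2(\g\alpha_a\otimes\g\alpha_b)^T$. Together with the omitted vector $\g\alpha_1\otimes\g\alpha_1=\g 1/p$, these tensor products are an orthonormal basis of $\R^{p^2}$. Hence
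$$
	\g C^T\g C=4(\g I-\g J/p^2),\qquad \g C\g 1=\g 0,\qquad \mu(\g C)=\frac1{p^2-1}.
$$
Lemma~\ref{lem:complete} in Appendix~\ref{app:lemma} adds $d-p^2$ measurements that do not involve the coordinates in $E$ and bring $\mu$ arbitrarily close to $\mu(\g C)$. The vector $\nu(\g x_+)-\nu(\g x_-)$ equals $2$ on $E$ and $0$ elsewhere, so it lies in the kernel of $\g A$.

Finally, $p\geq4\sqrt{cn}+1$ gives $p^2-1>p(p-1)\geq2s\sqrt{cn}$ for $s=2p$. We can then arrange that $1/\mu>2s\sqrt{cn}$, which implies \eqref{eq:original}.
\end{proof}

For instance, $n=200$ and $p=81$ work in both cases. Theorems 2, 4 and 7 of \cite{LO14} would make each of the distinct vectors $\nu(\g x_+)$ and $\nu(\g x_-)$ the only solution of the same program. Corollaries 1 and 2 of \cite{LO14} fail for the same reason, and no other decoder can succeed under \eqref{eq:original} alone.

\subsection{Analysis}

A valid guarantee follows by comparing $\|\g h\|_1$ with $\|\g h\|_\infty$. Optimality bounds their ratio from above, whereas incoherence forces it to be large on the kernel of $\g B$.

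\begin{theorem}\label{thm:recovery}
Let $\g v_0=\nu(\g x_0)$ satisfy $\|\g y-\g A\g v_0\|_2\leq\varepsilon$, and let $s=\|\g x_0\|_0$. If
\begin{equation}\label{eq:kappa}
	\kappa:=\min\Big\{d,\ s^2+\frac c2\,s^{3/2}\sqrt{n+3s+3}\Big\}<1+\frac1\mu ,
\end{equation}
then every solution $\hat{\g v}$ to \eqref{eq:P} satisfies
$$
	\|\g W(\hat{\g v}-\g v_0)\|_\infty\leq\frac{2\varepsilon}{1+\mu-\mu\kappa}.
$$
In particular, $\g v_0$ is the only solution when $\varepsilon=0$.
\end{theorem}
\begin{proof}
Let $m=\|\g h\|_\infty$, let $S$ be the support of $\g x_0$, and let $\Omega$ be the set of coordinates with both indexes in $S$. Then $\g v_0$ vanishes outside $\Omega$, $|\Omega|\leq s^2$ and $|G_j\cap\Omega|\leq cs$.

Pass from $\g v_0$ to $\hat{\g v}$. For $j\in S$, the $j$th term of $f$ decreases by at most $m\sqrt{cs}$, by restriction to $G_j\cap\Omega$ and the triangle inequality. For $j\notin S$, it goes from $0$ to $\|\g h_{G_j}\|_2$. Since $f$ does not increase,
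$$
	\sum_{j\notin S}\|\g h_{G_j}\|_2\leq s\sqrt{cs}\,m .
$$
Each coordinate outside $\Omega$ belongs to one or two of the groups $G_j$ with $j\notin S$. Give it the weight $\theta_l=1$ or $\theta_l=1/2$ accordingly. In such a group, the weight is $1$ exactly when the other index is in $S\cup\{j\}$, so $\sum_{l\in G_j}\theta_l^2\leq c(s+1)+c(n-s-1)/4=c(n+3s+3)/4$. By the Cauchy--Schwarz inequality,
$$
	\|\g h\|_1=\|\g h_\Omega\|_1+\sum_{j\notin S}\sum_{l\in G_j}\theta_l|h_l|\leq s^2m+\tfrac12\sqrt{c(n+3s+3)}\;s\sqrt{cs}\,m .
$$
As $\|\g h\|_1\leq dm$ also holds, we have $\|\g h\|_1\leq\kappa m$. Now choose $l$ with $|h_l|=m$. The columns of $\g B$ are unit vectors, so \eqref{eq:basic} gives
\begin{equation}\label{eq:entry}
	2\varepsilon\geq|\g B_l^T\g B\g h|\geq m-\mu(\|\g h\|_1-m)\geq(1+\mu-\mu\kappa)\,m ,
\end{equation}
and the last factor in parentheses is positive by \eqref{eq:kappa}.
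\end{proof}

\begin{corollary}\label{cor:corrected}
Let $\g y=\g A\nu(\g x_0)$, $\varepsilon=0$ and $s=\|\g x_0\|_0$. Then $\nu(\g x_0)$ is the only solution to \eqref{eq:P} if
\begin{equation}\label{eq:corrected}
	s^{3/2}<\frac{1}{2\sqrt{cn}}\sqrt{1+\frac1{\mu^2}} .
\end{equation}
The original condition \eqref{eq:original} suffices whenever $s+\frac c2\sqrt{s(n+3s+3)}\leq2\sqrt{cn}$, and thus for $cs<16$ and $n$ large enough. In either situation, $\g x_0$ is the unique sparsest signal with measurements $\g y$, up to a global sign or phase.
\end{corollary}
\begin{proof}
We have $\sqrt{1+1/\mu^2}\leq1+1/\mu$, so the first claim follows from $\kappa\leq2\sqrt{cn}\,s^{3/2}$, which we now check. If $s\leq n/2$, then $n+3s+3\leq4n$, which gives $\kappa\leq(2^{-1/2}+c)\,s^{3/2}\sqrt n$, and $2^{-1/2}+c\leq2\sqrt c$ for $c=1,2$. If $s\geq(n+1)/2$, then $2\sqrt{cn}\,s^{3/2}\geq\sqrt{2c}\,M\geq cM\geq d$.

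The extra hypothesis of the second claim gives $\kappa\leq2s\sqrt{cn}$ directly. For the last claim, $\kappa$ is nondecreasing in $s$. Theorem~\ref{thm:recovery} therefore applies to any signal $\g x$ with measurements $\g y$ and $\|\g x\|_0\leq s$, and yields $\nu(\g x)=\hat{\g v}=\nu(\g x_0)$.
\end{proof}

\subsection{Tightness of the condition}

By the above, $1+1/\mu>2\sqrt c\,s^{3/2}\sqrt n$ guarantees exact recovery. Only the constant in this condition can be improved (the proof is in Appendix~\ref{app:tight}).

\begin{theorem}\label{thm:tight}
Let $s$ be even, with $4\leq s\leq n$. In both the real and the complex case, there are $N=d-1$ measurement vectors and a signal $\g x_0$ with $\|\g x_0\|_0=s$ such that
$$
	1+\frac1\mu>\frac{s^{3/2}\sqrt n}{13}
$$
and the noiseless program \eqref{eq:P} has a solution other than $\nu(\g x_0)$. If $n\geq10s$, one can also ensure that $1/\mu>s^{3/2}\sqrt n/13$, that the measurements determine $\g x_0$ up to a global sign or phase, and that $\nu(\g x_0)$ is not a solution at all.
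\end{theorem}

For even $s\geq676c$ and every $n\geq10s$, these examples satisfy \eqref{eq:original}. Thus the original claim is not rescued by assuming that $s/n$ is small or that the signal is identifiable.

\section{Stable recovery from noisy measurements}
\label{sec:noise}

The following statement contains Theorems 5 and 6 of \cite{LO14}. These have the same condition on $s$ and the numerator $4n\varepsilon^2$ in place of $4\varepsilon^2$. They also require $\g x_0$ to be a sparsest signal compatible with the data.

\begin{theorem}\label{thm:stability}
In the real or the complex case, let $\g v_0=\nu(\g x_0)$ satisfy $\|\g y-\g A\g v_0\|_2\leq\varepsilon$, and let $s=\|\g x_0\|_0$. If
\begin{equation}\label{eq:noisecond}
	s<\frac{1}{2n^2(n+1)}\Big(1+\frac1\mu\Big),
\end{equation}
then every solution $\hat{\g v}$ to \eqref{eq:P} satisfies
\begin{equation}\label{eq:noisebound}
	\|\g W(\hat{\g v}-\g v_0)\|_2^2\leq\frac{4\varepsilon^2}{1-\mu\,[2n^2(n+1)s-1]} .
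\end{equation}
In particular, if $\varepsilon=0$, then $\hat{\g v}=\g v_0$ and $\g x_0$ is recovered up to a global sign or phase.
\end{theorem}
\begin{proof}
The denominator in \eqref{eq:noisebound} is positive by \eqref{eq:noisecond}. If $s=0$, then $f(\hat{\g v})\leq f(\g 0)=0$ and $\hat{\g v}=\g 0=\g v_0$. If $s\geq1$, expand $\|\g B\g h\|_2^2$ and use \eqref{eq:basic} and $\|\g h\|_1^2\leq d\|\g h\|_2^2$:
\begin{equation}\label{eq:gram}
	4\varepsilon^2\geq\|\g B\g h\|_2^2\geq\|\g h\|_2^2-\mu\big(\|\g h\|_1^2-\|\g h\|_2^2\big)\geq(1+\mu-\mu d)\,\|\g h\|_2^2 .
\end{equation}
Since $d\leq n^2\leq2n^2(n+1)s$, this gives \eqref{eq:noisebound}.
\end{proof}

The first two inequalities in \eqref{eq:gram} come from \cite{DET06} and also occur in \cite[Eq.~(25)]{LO14}. The third turns them into Gershgorin's eigenvalue bound, and the point is that nothing more is needed. In fact, for $s\geq1$, condition \eqref{eq:noisecond} gives $\mu d\leq(1+\mu)/6$. Hence \eqref{eq:gram} yields $\|\g h\|_2^2\leq5\varepsilon^2$, and the same estimate applied to an arbitrary vector shows that $\g A$ has full column rank. Theorem~\ref{thm:recovery} provides an error bound without requiring this.

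\section{Conclusions}

The stability theorem of \cite{LO14} reduces to one eigenvalue estimate. The exact recovery theorem is false, and the right requirement on $1+1/\mu$ has order $s^{3/2}\sqrt n$ rather than $s\sqrt n$. The corrected theorem has a single short proof for real and complex signals. The best constant is not determined here, nor is the largest $s$ for which \eqref{eq:original} remains sufficient as $n$ grows.

\appendix

\section{Lemma}
\label{app:lemma}

\begin{lemma}\label{lem:complete}
Let $E$ be a set of at least two coordinates of the form $\Re(v_{jk})$, $j<k$. Given vectors $\g q_1,\dots,\g q_{N_0}\in\R^n$, let $\g C$ be the $N_0\times|E|$ matrix of the corresponding coefficients $2q_{ij}q_{ik}$, and assume that it has no zero column. For $t>0$, add one measurement vector for each coordinate outside $E$, namely
$$
	t^2\g e_j\ \mbox{ for } v_{jj},\qquad t(\g e_j+\g e_k)\ \mbox{ for }\Re(v_{jk}),\qquad t(\g e_j+\im\g e_k)\ \mbox{ for }\Im(v_{jk}),
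$$
the last kind occurring only in the complex case. The resulting matrix $\g A$ has the following properties:
\begin{enumerate}
\item its columns indexed by $E$ are those of $\g C$, padded with zeros;
\item $\g A\g\delta=\g 0$ if and only if $\g\delta$ vanishes outside $E$ and $\g C\g\delta_E=\g 0$;
\item it has no zero column, and $\mu(\g A)\to\mu(\g C)$ as $t\to\infty$.
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{eq:lift}, the added rows are the linear forms
$$
	t^4v_{jj},\qquad t^2\big(v_{jj}+v_{kk}+2\Re(v_{jk})\big),\qquad t^2\big(v_{jj}+v_{kk}-2\Im(v_{jk})\big).
$$
They involve no coordinate in $E$ and determine all the others, which proves 1 and 2.

The column of $v_{jj}$ has the entry $t^4$ in the row added for it, and entries $O(t^2)$ elsewhere. Any other column outside $E$ has the entry $\pm2t^2$ in the row added for it, and entries $O(1)$ elsewhere. After normalization, these columns converge, up to sign, to distinct standard basis vectors supported on the added rows. The limits are orthogonal to each other and to the columns indexed by $E$, which proves 3.
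\end{proof}

\section{Proof of Theorem~\ref{thm:tight}}
\label{app:tight}

\begin{proof}
Write $s=2p$. If $n<10s$, apply Theorem~\ref{thm:false}. The quantity $1+1/\mu$ is arbitrarily close to $s^2/4>s^{3/2}\sqrt{n/160}$, and any given solution differs from at least one of $\nu(\g x_\pm)$.

Assume now that $n\geq10s$. Put $r=\lfloor n/2\rfloor-p$ and $\lambda=3\sqrt{r/p}$, so that $r\geq9p$ and $n\leq2r+3p\leq7r/3$. Split the indexes into consecutive blocks $S_1,S_2,R_1,R_2$ of sizes $p,p,r,r$. If $n$ is odd, one index is left over, and the vectors written in blocks below vanish there. Let $E_1$ and $E_2$ be the sets of coordinates $\Re(v_{jk})$ with $(j,k)$ in $S_1\times S_2$ and $R_1\times R_2$, respectively, and let $E=E_1\cup E_2$.

\medskip\noindent{\em Measurements.}
Take orthonormal bases $(\g\alpha_a)$ of $\R^p$ and $(\g\beta_a)$ of $\R^r$ with $\g\alpha_1=\g 1/\sqrt p$ and $\g\beta_1=\g 1/\sqrt r$. Use the vectors
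$$
	(\g\alpha_a,\g\alpha_b,\g 0,\g 0)\quad\mbox{and}\quad(\g 0,\g 0,\g\beta_a,\g\beta_b),\qquad(a,b)\neq(1,1),
$$
and the single vector $(\g\alpha_1,\g\alpha_1,\sqrt\lambda\,\g\beta_1,\sqrt\lambda\,\g\beta_1)$. The row of $\g C$ given by this last vector equals $2/p$ on $E_1$ and $2\lambda/r$ on $E_2$. The other rows contribute as in Theorem~\ref{thm:false}, so that
$$
	\frac14\,\g C^T\g C=\begin{pmatrix}\g I&\frac{\lambda}{pr}\g J\\[4pt]\frac{\lambda}{pr}\g J&\g I+\frac{\lambda^2-1}{r^2}\g J\end{pmatrix}.
$$
The column norms are $2$ on $E_1$ and $2\omega$ on $E_2$, where $\omega^2=1+(\lambda^2-1)/r^2\in[1,2]$. Since $\lambda\leq r/p$,
$$
	\mu(\g C)\leq\max\Big\{\frac\lambda{pr},\frac{\lambda^2}{r^2}\Big\}=\frac{3}{p^{3/2}\sqrt r}\leq\frac{\sqrt{168}}{s^{3/2}\sqrt n}.
$$
Complete these $|E|-1$ vectors by Lemma~\ref{lem:complete}, which gives $N=d-1$, and fix $t$ so large that $\mu<13/(s^{3/2}\sqrt n)$. The matrices $\g A$ and $\g W$ are now fixed.

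\medskip\noindent{\em A feasible point of lower cost.}
Let $\g x_0=(\g 1,\tau\g 1,\g 0,\g 0)$ with $\tau>0$. Then $\g v_0=\nu(\g x_0)$ equals $\tau$ on $E_1$ and $0$ on $E_2$. Define $\g v_1$ to be $0$ on $E_1$, $\tau p/(\lambda r)$ on $E_2$, and equal to $\g v_0$ elsewhere. The last row of $\g C$ takes the value $2\tau p$ on the restrictions of both vectors to $E$. The other rows annihilate every vector that is constant on each of $E_1$ and $E_2$. Hence $\g A\g v_1=\g A\g v_0$, and $\g v_1$ is feasible because the entries $v_{jj}$ are unchanged.

Compare the terms of $f$ in passing from $\g v_0$ to $\g v_1$. Those with $j\in S_1$ do not increase. Each of the $p$ terms with $j\in S_2$ goes from at least $2\tau\sqrt p$ to $O(\tau^2)$ as $\tau\to0$, since the remaining nonzero entries of $\g v_1$ in $G_j$ equal $\tau^2$. Each of the $2r$ terms with $j\in R_1\cup R_2$ goes from $0$ to $2\omega\tau p/(\lambda\sqrt r)$. The term of a leftover index stays zero. Therefore
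$$
	f(\g v_1)-f(\g v_0)\leq\Big(\frac{4\omega}{3}-2\Big)p^{3/2}\,\tau+O(\tau^2).
$$
This is negative for small $\tau$ because $\omega\leq\sqrt2<3/2$, so $\g v_0$ is not a solution.

\medskip\noindent{\em Identifiability.}
Let $\g x$ have the same measurements as $\g x_0$, and put $\g\delta=\nu(\g x)-\g v_0$. By Lemma~\ref{lem:complete}, $\g\delta$ vanishes outside $E$. In particular, $|x_j|^2=0$ for $j\in R_1\cup R_2$, so $\g\delta$ vanishes on $E_2$ as well. The columns indexed by $E_1$ are nonzero and orthogonal, whence $\g\delta=\g 0$.
\end{proof}

\end{document}
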